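# Necessary and Sufficient Conditions for the Weighted Chi-Square Limit of Empirical Likelihood Given a U-Statistic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the empirical likelihood ratio that gives a separate weight to every summand of a multi-group U-statistic. Yu, Yang, Vexler and Hutson stated a weighted $\chi^2$ limit for this ratio. We obtain necessary and sufficient conditions for that limit, assuming only that the kernel has a finite, nonsingular covariance matrix. The groups may grow at unrelated rates and the kernel may be degenerate. For nondegenerate kernels and comparable group sizes, the conditions reduce to an explicit bound on the kernel. For a kernel of total degree $m\ge2$, a moment of order $2m$ is sufficient and no lower order is. We also find the limit when the conditions fail, and show that the test can then be inconsistent. Finally, we show that a fixed cap on the weights removes the need for any tail condition beyond a finite variance.

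## 1. Introduction

In this paper we determine exactly when the empirical likelihood (EL) ratio under a U-statistic constraint has a weighted $\chi^2$ limit, and what its limit is otherwise. The ratio is that of Yu et al. [1], in which each evaluation of the kernel receives its own weight. We assume only that the kernel has a finite, nonsingular covariance matrix, which is needed to define the $\chi^2$ weights.

For the mean of independent observations, a finite variance is enough for the $\chi^2$ limit of the EL ratio [2, 3]. The Lagrange multiplier has order $n^{-1/2}$ and the largest observation is $o_p(n^{1/2})$, so the logarithms can be expanded. A U-statistic of total degree $m$ typically still has error of order $n^{-1/2}$, but it has about $n^m$ summands. The largest of these can far exceed $n^{1/2}$, and the constraint can then be met at almost no cost by moving weight onto that one summand.

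In the one-sample setting, EL for U-statistics was treated by Wood et al. [4] through linearization, and by Yuan et al. [5] with weights on the summands under moment conditions. Much of the literature uses a different statistic, the jackknife EL of Jing et al. [6]. That statistic has been extended to vector constraints [7], to several samples [8] and, after modification, to degenerate multiway data [9].

For two groups and weights on the summands, Theorems 1 and 2 of [1] state a weighted $\chi^2$ limit, and the proof uses only a second moment. The general theorem of Hjort et al. [10] yields such a limit when the largest summand is negligible, and they give an example with independent data in which this condition and the limit both fail. Ghosh and Chaudhuri [11] showed that, for independent data and a false null hypothesis, the multiplier is governed by the sample extremes. We find that for U-statistics this can happen under a true null hypothesis, and that the statement in [1] is false with fewer than $2m$ moments.

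The sufficiency of a negligible maximum is thus classical. To our knowledge, the necessary and sufficient conditions, their expression in terms of the kernel, and the general limit law are new. The criterion on the kernel uses a construction of Latała and Zinn [12].

Section 2 states the results. Section 3 applies them to rank, distance and product kernels, and Section 4 concludes. The theorems are proved in the Appendix.

## 2. Main Results

Consider $k\ge1$ independent groups; [1] has $k=2$. Group $g$ consists of independent random vectors $X_{g1},\dots,X_{gn_g}$ with distribution $F_g$. Let $h$ be an $\mathbb R^q$-valued kernel with $m_g\ge1$ arguments from group $g$, symmetric within each group, and put $m=\sum_g m_g$. Let $s$ range over the $N=\prod_g\binom{n_g}{m_g}$ choices of arguments, and let $h_s$ be the corresponding value of $h$. Write
$$\theta=Eh,\qquad \hat\theta=N^{-1}\sum_s h_s,\qquad H=\operatorname{Cov}(h),\qquad \Sigma=\operatorname{Cov}(\hat\theta).$$
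Throughout, $h$ and the $F_g$ are fixed, $H$ is finite and nonsingular, and $n=\min_g n_g\to\infty$.

The EL log-likelihood ratio is
$$l(t)=\inf\Big\{-2\sum_s\log(Nw_s):\ w_s>0,\ \sum_s w_s=1,\ \sum_s w_sh_s=t\Big\},\tag{1}$$
with $\inf\emptyset=\infty$. The hypothesis $\theta=\theta_0$ is rejected when $l(\theta_0)$ is large.

Let $c_1\ge\dots\ge c_q$ be the eigenvalues of $H^{-1}\Sigma$, and let the $\chi^2_{1j}$ be independent $\chi^2_1$ variables. Since the $c_j$ tend to zero, we express the conclusion of Theorem 2 of [1] as
$$\sup_x\Big|P\{l(\theta)/N\le x\}-P\Big\{\sum_{j=1}^q c_j\chi^2_{1j}\le x\Big\}\Big|\to0.\tag{2}$$
For $q=1$, this says that $Hl(\theta)/(N\Sigma)\xrightarrow{d}\chi_1^2$, which is the conclusion of Theorem 1 of [1].

We standardize by setting
$$\psi=H^{-1/2}(h-\theta),\quad U=N^{-1}\sum_s\psi_s,\quad \Gamma=\operatorname{Cov}(U),\quad \tau^2=\operatorname{tr}\Gamma=\sum_jc_j,\quad M=\max_s\|\psi_s\|.$$
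Then $0<\tau=O(n^{-1/2})$. The optimal weights at $t=\theta$ have the form $1/\{N(1+\lambda^T\psi_s)\}$, so the multiplier $\lambda$ is confined to the random polyhedron
$$K=\{\lambda\in\mathbb R^q:\ 1+\lambda^T\psi_s\ge0\text{ for all }s\}.$$
For any closed convex set $K$ containing $0$, let $d(u,K)$ be the distance from $u$ to $K$, let $\pi_K(u)$ be the nearest point, and put
$$G_K(u)=\max_{\lambda\in K}\,(2\lambda^Tu-\|\lambda\|^2)=\|u\|^2-d(u,K)^2.\tag{3}$$
Convergence of such sets means locally uniform convergence of their distance functions. The first result covers every kernel.

*Theorem 1: (a) Let $t_n$, possibly random, converge to $\theta$ in probability, and put $u=H^{-1/2}(\hat\theta-t_n)$. Then*
$$l(t_n)/N=(1+o_p(1))\,G_K(u),$$
*and the standardized Lagrange multiplier satisfies $\lambda^*=\pi_K(u)+o_p(\|u\|)$.*

*(b) Every subsequence has a further subsequence along which $(U/\tau,K/\tau)$ converges in distribution to a pair $(W,\mathcal K)$ with independent components. Along it, for each $\Delta\in\mathbb R^q$,*
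$$\frac{l(\theta+\tau H^{1/2}\Delta)}{N\tau^2}\xrightarrow{d}\|W-\Delta\|^2-d(W-\Delta,\mathcal K)^2.$$

When $q=1$, we have $\mathcal K=[-\kappa_1,\kappa_2]$. Here $(\kappa_1,\kappa_2)\in[0,\infty]^2$ is the limit of the reciprocals of $\tau\max_s\psi_s$ and $\tau\max_s(-\psi_s)$. The null limit is then
$$W^2-(-W-\kappa_1)_+^2-(W-\kappa_2)_+^2.\tag{4}$$
It is quadratic in $W$ between two random points and linear beyond them.

Next, let $\psi^{(g)}(x)$ be the conditional mean of $\psi$ given that one argument from group $g$ equals $x$. The linear part of $U$ has mean square
$$\tau_1^2=\sum_g m_g^2\,E\|\psi^{(g)}(X_{g1})\|^2/n_g.$$

*Theorem 2: The limit (2) holds if and only if both of the following hold:*

*(C1) $\tau_1/\tau\to1$;*

*(C2) $d(\Gamma^{1/2}z,K)=o_p(\tau)$ for every $z\in\mathbb R^q$.*

*Condition (C2) follows from $\tau M\xrightarrow{p}0$. It is equivalent to $\tau M\xrightarrow{p}0$ when $c_1/c_q$ is bounded, and in particular when $q=1$. Under (C1) alone,*
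$$\limsup\ \sup_x\Big[P\{l(\theta)/N>x\}-P\Big\{\sum_jc_j\chi^2_{1j}>x\Big\}\Big]\le0.\tag{5}$$

By (5), a failure of (C2) can make the test conservative, but it cannot inflate the asymptotic Type I error.

For comparable group sizes, the criterion can be read from the kernel itself. Let $\xi=(\xi_1,\dots,\xi_m)$ be the independent arguments of $h$. For a nonempty $I\subseteq\{1,\dots,m\}$, put $\xi_I=(\xi_i)_{i\in I}$.

*Theorem 3: Suppose that $n$ runs through all large integers, $\max_gn_g=O(n)$, and $\sum_g\operatorname{Cov}(\psi^{(g)})$ is nonsingular. Then (2) holds if and only if there are measurable functions $f_I\ge0$ such that*
$$\|h(\xi)\|\le\sum_{I\ne\emptyset}f_I(\xi_I)\ \text{ a.s.},\qquad \lim_{t\to\infty}t^{2|I|}P\{f_I(\xi_I)>t\}=0\ \text{ for every }I.\tag{6}$$
*In particular, $E\|h\|^{2m}<\infty$ is sufficient. If $m\ge2$, no moment of order below $2m$ is sufficient.*

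For $q=1$ the nonsingularity assumption is also necessary for (2), since otherwise $\tau_1=0$. Theorem 3 therefore identifies all the kernels for which Theorem 1 of [1] is true with proportional group sizes. For a kernel $h(x,y)$, condition (6) reads $|h(x,y)|\le f_1(x)+f_2(y)+f_{12}(x,y)$, where $f_1,f_2$ have tails $o(t^{-2})$ and $f_{12}$ has tail $o(t^{-4})$.

Condition (C2) can be removed by a small change of the statistic. Fix $C>1$, and let $l_C(t)$ be (1) with the added constraints $w_s\le C/N$. This is still a convex program.

*Theorem 4: (a) For $t_n$ and $u$ as in Theorem 1, $l_C(t_n)/N=(1+o_p(1))\|u\|^2$. Consequently, (2) holds for $l_C$ if and only if (C1) holds.*

*(b) If $t_n$ is nonrandom and $\|t_n-\theta\|/\tau\to\infty$, then $l_C(t_n)/(N\tau^2)\xrightarrow{p}\infty$.*

*(c) If $\tau M\xrightarrow{p}0$, then $P\{l_C(\theta)=l(\theta)\}\to1$.*

## 3. Adaptations to Some Familiar Tests

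For $q=1$ we write $T(t)=l(t)/(N\tau^2)$. The limits below are unchanged if $\tau^2$ is replaced by an estimator whose ratio to $\tau^2$ tends to one in probability.

### 3.1 ROC curves and rank-based tests

If $h$ is bounded, then $\tau M\to0$, so (2) is equivalent to (C1). This covers the four kernels applied in [1]. For the area under the receiver operating characteristic (ROC) curve, (C1) is automatic as well.

*Corollary 1: Let $h(x,y)=1\{x<y\}$ and $0<\theta<1$. Then $T(\theta)\xrightarrow{d}\chi_1^2$ whenever $n_1,n_2\to\infty$, with no further condition on the distributions or on $n_1/n_2$.*

*Proof.* If neither projection $\psi^{(g)}$ vanishes, then $n\tau_1^2$ is bounded away from zero, while $\tau^2-\tau_1^2=O(n^{-2})$. Suppose instead that $\psi^{(1)}=0$. Then $P(Y>x)=\theta$ for $F_1$-almost every $x$. The events $\{Y>x\}$ are nested, so for these $x$ they agree up to null sets. Hence $h$ is almost surely a function of $Y$ alone, and $\tau_1=\tau$. The case $\psi^{(2)}=0$ is symmetric. ∎

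### 3.2 Tests based on distances

Kernels such as $y-x$, $\|x-y\|$ and the energy-distance kernel are bounded by sums of functions of single arguments. They need no moments beyond the second.

*Corollary 2: Suppose that $\max_gn_g=O(n)$ and $\|h(\xi)\|\le\sum_if_i(\xi_i)$ with $Ef_i(\xi_i)^2<\infty$. Then $l(\theta)/N=(1+o_p(1))\|U\|^2$, and (2) is equivalent to (C1).*

*Proof.* A union bound gives $M=o_p(n^{1/2})$. Thus $\tau M$ and $\|U\|M$ tend to zero in probability, and $P(U\in K)\to1$. Apply Theorems 1 and 2. ∎

### 3.3 Products of means

Product kernels exhibit each type of behavior. Let $m\ge2$, let every group have size $n$, and let all observations have the Pareto distribution $P(X>x)=x^{-\alpha}$, $x\ge1$, with $\alpha>2$. Take $h(\xi)=\xi_1\cdots\xi_m$. This kernel is nondegenerate and has all moments of order below $\alpha$. With probability tending to one, $\theta$ lies inside the convex hull of the summands. Let $Z$ be standard normal.

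*Corollary 3: (i) If $\alpha>2m$, then $T(\theta)\xrightarrow{d}\chi_1^2$.*

*(ii) If $\alpha=2m$, then $T(\theta)\xrightarrow{d}Z^2-(-Z-\kappa)_+^2$, where $\kappa\in(0,\infty)$ is independent of $Z$. For $k=2$ and $m_1=m_2=1$, we have $\kappa=\frac{17}{18}(E_1E_2)^{1/4}$ with independent standard exponential variables $E_1,E_2$.*

*(iii) If $\alpha<2m$, then $T(\theta)\xrightarrow{d}(Z_+)^2$, which has mass $1/2$ at zero. Moreover, $T(\theta+\Delta_n)\xrightarrow{p}0$ whenever $n^{1/2}\Delta_n\to\infty$ and $\Delta_n=o(n^{m/\alpha-1})$.*

*Proof.* The largest summand $h_{\max}$ is the product of the $m_g$ largest observations of each group. By the joint convergence of upper order statistics, $n^{-m/\alpha}h_{\max}$ converges in distribution to a positive finite variable. Also, $h\ge1$ and $n^{1/2}\tau$ has a positive limit. Hence (4) applies with $W=Z$ and $\kappa_2=\infty$, and $\kappa_1$ is infinite, finite and positive, or zero in the three cases.

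In the special case in (ii), $\alpha=4$, $H=68/81$, $n\Sigma\to64/81$, and $n^{-1/2}h_{\max}\xrightarrow{d}(E_1E_2)^{-1/4}$. Since $\tau\max_s\psi_s=\Sigma^{1/2}(h_{\max}-\theta)/H$, this gives $\kappa$.

For the last claim, put $p=(\theta+\Delta_n-\hat\theta)/(h_{\max}-\hat\theta)$. Then $P(p>0)\to1$ and $p=o_p(1/n)$. Give each summand weight $(1-p)/N$, and add $p$ to the weight of the largest. These weights are feasible, so $l(\theta+\Delta_n)/N\le-2\log(1-p)=o_p(1/n)$. ∎

In case (iii), a nominal 5% test has limiting size 2.5%. If $2<\alpha<m$, as with $m_1=m_2=2$ and $\alpha=3$, its power tends to zero for every fixed $\theta_0>\theta$. By Theorem 4, the capped test has the nominal limiting size and is consistent for every $\alpha>2$.

## 4. Concluding Remarks

The weighted $\chi^2$ limit requires exactly two things: the linear part of the U-statistic must dominate, and the positivity of the weights must not restrict the multiplier to first order. When the second requirement fails, the statistic loses the squared distance in (3).

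Theorem 1 also gives the order of the multiplier. Whenever (2) holds, $\lambda^*=U+o_p(\tau)$, which has exact order $n^{-1/2}$ in the setting of Theorem 3. The rate $O_p(N^{-1/2})$ asserted in (A.3) of [1] therefore does not hold there when $m\ge2$, and this is the step at which the need for a tail condition is lost. The limits for the bounded, nondegenerate kernels used in [1] are unaffected. For unbounded kernels, the cap is a simple safeguard. Our results are first-order limits and do not determine the best $C$ in finite samples.

## Appendix

We need four lemmas. "With high probability" means with probability tending to one. For $\mathbf a=(a_1,\dots,a_k)$ with $0\le a_g\le m_g$, write $|\mathbf a|=\sum_ga_g$ and $n_{\mathbf a}=\prod_gn_g^{a_g}$.

**Lemma 1** [13–15]

(i) A U-statistic with an integrable kernel converges in probability to its mean.

(ii) The Hoeffding decomposition $U=\sum_{\mathbf a\ne0}U_{\mathbf a}$ has uncorrelated terms, and $\tau_1^2=\sum_{|\mathbf a|=1}E\|U_{\mathbf a}\|^2$. Each $\operatorname{Cov}(n_{\mathbf a}^{1/2}U_{\mathbf a})$ has a finite limit, which is zero only if $U_{\mathbf a}$ vanishes identically.

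(iii) Let $(e_{gj})_j$ be an orthonormal basis of the mean-zero functions in $L^2(F_g)$, and put $V_{gj}=n_g^{-1/2}\sum_ie_{gj}(X_{gi})$. The variables $V_{gj}$ and $n_{\mathbf a}^{1/2}U_{\mathbf a}$ converge jointly in distribution to $\zeta_{gj}$ and $W_{\mathbf a}$, with convergence of covariances. The $\zeta_{gj}$ are independent standard normal variables, and the coordinates of $W_{\mathbf a}$ belong to their Wiener chaos of order $|\mathbf a|$.

No relation among the $n_g$ is needed in (iii). A completely degenerate kernel is an $L^2$ limit of finite sums of products of completely degenerate one-group kernels, and for such a product the U-statistic factors over the groups.

**Lemma 2** Let $\delta\xrightarrow{p}0$ and $\psi_s'=\psi_s-\delta$. Let $r:\mathbb R\to[0,\infty]$ satisfy $r(0)=0$ and $2r(x)/x^2\to1$ as $x\to0$. Suppose that $2r(x)\le Ax^2$ on a set $J$, and put $R(\lambda)=2N^{-1}\sum_sr(\lambda^T\psi_s')$. For each $\varepsilon\in(0,1)$ there is $\rho>0$ such that, with high probability, the following hold for all $\|\lambda\|\le\rho$:

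(i) $R(\lambda)\ge(1-\varepsilon)\|\lambda\|^2$;

(ii) $R(\lambda)\le(1+\varepsilon)\|\lambda\|^2$, provided that $\lambda^T\psi_s'\in J$ for all $s$.

*Proof.* Choose $L$ with $E[\|\psi\|^21\{\|\psi\|>L\}]<\varepsilon/(4A+4)$. By Lemma 1(i), with high probability $\|\delta\|\le1$, the eigenvalues of $N^{-1}\sum_s\psi_s'\psi_s'^T1\{\|\psi_s\|\le L\}$ lie in $[1-\varepsilon/4,1+\varepsilon/4]$, and
$$AN^{-1}\sum_s\|\psi_s'\|^21\{\|\psi_s\|>L\}\le\varepsilon/4.$$
Choose $\rho$ so that $|2r(x)-x^2|\le\varepsilon x^2/4$ for $|x|\le\rho(L+1)$. The terms with $\|\psi_s\|\le L$ contribute between $(1-\varepsilon/4)^2\|\lambda\|^2$ and $(1+\varepsilon/4)^2\|\lambda\|^2$ to $R(\lambda)$. The other terms are nonnegative, and under the proviso in (ii) they contribute at most $\varepsilon\|\lambda\|^2/4$. ∎

The next lemma is analogous to the classical asymptotic independence of the sum and maximum of a sample. Its proof uses the characteristic-function form of Stein's method [16].

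**Lemma 3** Fix $u_1,\dots,u_p\in\mathbb R^q$ and put $D=(d(u_j,K/\tau))_{j\le p}$. Let $Y$ be a fixed finite linear combination of the $V_{gj}$, with variance $v$. For measurable $f$ with $|f|\le1$ and real $t$,
$$E[f(D)e^{\mathrm itY}]-E[f(D)]\,e^{-vt^2/2}\to0.$$

*Proof.* Index all observations by $\nu$. Let $D^{(\nu)}$ be computed, with the same $\tau$, after deleting the constraints that involve observation $\nu$.

A point $\pi\in K$ is nearest to $\tau u_j$ exactly when $\tau u_j-\pi$ is a nonnegative combination of vectors $-\psi_s$ with $1+\pi^T\psi_s=0$. By Carathéodory's theorem, at most $q$ such vectors are needed. They involve at most $qm$ observations, and deleting any other observation leaves $\pi$ the nearest point. Thus $D^{(\nu)}\ne D$ for at most $pqm$ indices $\nu$. Exchangeability within groups gives $P(D^{(\nu)}\ne D)\le pqm/n$.

Write $Y=\sum_\nu y_\nu$, where $y_\nu$ is centered and depends only on observation $\nu$. These terms satisfy Lindeberg's condition. Hence, uniformly for bounded $t$,
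$$E\max_\nu|y_\nu|\to0,\qquad \sum_\nu\big|E[y_\nu e^{\mathrm ity_\nu}]-\mathrm it\,Ey_\nu^2\big|\to0.$$
Put $\varphi(t)=E[f(D)e^{\mathrm itY}]$ and $\varphi_\nu(t)=E[f(D^{(\nu)})e^{\mathrm it(Y-y_\nu)}]$. In $\varphi'(t)=\mathrm i\sum_\nu E[y_\nu f(D)e^{\mathrm itY}]$, replace $D$ by $D^{(\nu)}$ in the $\nu$th term. The total error is at most $2pqm\,E\max_\nu|y_\nu|$. By independence,
$$\varphi'(t)=\mathrm i\sum_\nu E[y_\nu e^{\mathrm ity_\nu}]\,\varphi_\nu(t)+o(1).$$
Since $|\varphi_\nu(t)-\varphi(t)|\le2pqm/n+|t|E|y_\nu|$, we obtain $\varphi'(t)=-vt\varphi(t)+o(1)$ uniformly for bounded $t$. Integrating the derivative of $e^{vt^2/2}\varphi(t)$ proves the lemma. ∎

For the last lemma, take $n$ copies of each $\xi_i$, all independent. For a measurable set $A$, let $p_n(A)$ be the probability that some choice of one copy per coordinate gives a point of $A$. The construction in the proof is that of Latała and Zinn [12, Corollary 1 and Theorem 3 of the arXiv version].

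**Lemma 4** If $p_n(A_n)\to0$ along a sequence of integers $n$, there are measurable sets $B_{n,I}$ such that
$$A_n\subseteq\bigcup_{I\ne\emptyset}\{x:x_I\in B_{n,I}\},\qquad n^{|I|}P(\xi_I\in B_{n,I})\to0.$$

*Proof.* Call a set $A$ in $b$ coordinates *thin* if every section $A(x_J)$ with $0<|J|<b$ has probability at most $n^{-(b-|J|)}$. The number of choices giving a point of a thin set has mean $\mu=n^bP(A)$. Its second moment is at most $\mu^2+2^b\mu$, as one sees by classifying pairs of choices by the coordinates in which they use the same copy. The Cauchy–Schwarz inequality gives
$$p_n(A)\ge\mu/(\mu+2^b).\tag{A.1}$$

We use induction on $m$; the case $m=1$ follows from (A.1). Put $A^m=A_n$. For $j=m-1,\dots,1$ and $|I|=j$, define
$$Q_I=\{x_I:P(A^{j+1}(x_I))>n^{-(m-j)}\},\qquad A^j=\{x\in A^{j+1}:x_I\notin Q_I\text{ for all }|I|=j\}.$$
Every section $A^j(x_J)$ with $j\le|J|<m$ has probability at most $n^{-(m-|J|)}$. Thus $A^1$ is a thin subset of $A_n$, and (A.1) gives $n^mP(A^1)\to0$.

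For $x_I\in Q_I$, the section $A^{|I|+1}(x_I)$ is thin with $\mu>1$. Conditioning on the copies in the coordinates $I$ therefore gives $p_n(A_n)\ge p_n(Q_I)/(1+2^m)$. So $p_n(Q_I)\to0$, and the induction hypothesis covers each $Q_I$. These finitely many covers, together with $A^1$, cover $A_n$. ∎

*Proof of Theorem 1.*

(a) Put $\delta=H^{-1/2}(t_n-\theta)$ and $\psi_s'=\psi_s-\delta$, so that $u=N^{-1}\sum_s\psi_s'\xrightarrow{p}0$. Let $r(x)=x-\log(1+x)$ for $x>-1$, and $r(x)=\infty$ otherwise. Define
$$\Phi(\lambda)=2\lambda^Tu-R(\lambda).$$
Where it is finite, $\Phi(\lambda)=2N^{-1}\sum_s\log(1+\lambda^T\psi_s')$.

Fix $\varepsilon\in(0,1)$, and apply Lemma 2 with $J=[-1+\varepsilon/2,\infty)$ and $A=4/\varepsilon^2$. With high probability its conclusions hold, $2\|u\|<(1-\varepsilon)\rho$, and $\rho\|\delta\|\le\varepsilon/2$. We work on this event.

Since $R$ is convex and $R(0)=0$, we have $R(\lambda)\ge(1-\varepsilon)\rho\|\lambda\|$ for $\|\lambda\|\ge\rho$. Hence $\Phi<0=\Phi(0)$ there. As $\Phi$ is upper semicontinuous, it has a global maximizer $\lambda^*$ with $\|\lambda^*\|<\rho$. Its gradient vanishes at $\lambda^*$, which makes the weights $1/\{N(1+\lambda^{*T}\psi_s')\}$ feasible in (1). For any feasible weights, Jensen's inequality gives $\sum_s\log\{Nw_s(1+\lambda^{*T}\psi_s')\}\le0$. Therefore $l(t_n)/N=\Phi(\lambda^*)$.

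Because $\lambda^{*T}\psi_s>-1-\varepsilon/2$ for all $s$, the point $\mu=(1-\varepsilon)\lambda^*$ lies in $K$. Lemma 2(i) yields
$$(1-\varepsilon)\Phi(\lambda^*)\le2\mu^Tu-\|\mu\|^2\le G_K(u).\tag{A.2}$$
Now let $\pi=\pi_K(u)$. Then $\|\pi\|\le\|u\|<\rho$, and $(1-\varepsilon)\pi^T\psi_s'\ge-1+\varepsilon/2$ for all $s$. Lemma 2(ii) yields
$$\Phi(\lambda^*)\ge\Phi((1-\varepsilon)\pi)\ge2(1-\varepsilon)\pi^Tu-(1+\varepsilon)(1-\varepsilon)^2\|\pi\|^2\ge(1-\varepsilon)G_K(u).\tag{A.3}$$
As $\varepsilon$ is arbitrary, (A.2) and (A.3) prove the expansion. Together with the inequality $\|u-\mu\|^2\ge\|u-\pi\|^2+\|\pi-\mu\|^2$, they also give
$$\|\mu-\pi\|^2\le G_K(u)-(2\mu^Tu-\|\mu\|^2)\le2\varepsilon\|u\|^2.$$
This proves the claim about $\lambda^*$.

(b) The closed convex sets containing $0$ form a compact metrizable space, on which $(u,K)\mapsto d(u,K)$ is jointly continuous [17, Chapter 4]. By Lemma 1(ii), $b_{\mathbf a}=\tau^{-1}n_{\mathbf a}^{-1/2}$ is bounded for each nonvanishing $U_{\mathbf a}$. So every subsequence has a further subsequence along which these $b_{\mathbf a}$ converge and
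$$(V,U/\tau,K/\tau)\xrightarrow{d}(\zeta,W,\mathcal K),\qquad W=\sum_{\mathbf a}(\lim b_{\mathbf a})W_{\mathbf a}.$$
Call such a subsequence *convergent*. Lemma 3, applied with continuous $f$, shows that $\mathcal K$ is independent of $\zeta$. Since $W$ is a function of $\zeta$, it too is independent of $\mathcal K$. The stated limit follows from (a), the identity $G_K(u)=\tau^2G_{K/\tau}(u/\tau)$, and the continuous mapping theorem. ∎

*Proof of Theorem 2.*

Each of (2), (C1) and (C2) holds if and only if it holds along every convergent subsequence. Fix one. By Lemma 1, $\Gamma/\tau^2\to\Gamma_\infty=\operatorname{Cov}(W)$ and $E\|W\|^2=1$. With $Z\sim N_q(0,I)$,
$$\tau^{-2}\sum_jc_j\chi_{1j}^2\xrightarrow{d}\Xi=\|\Gamma_\infty^{1/2}Z\|^2,$$
and $\Xi$ has a continuous distribution with mean one. By Theorem 1 and Pólya's theorem, (2) along the subsequence is equivalent to
$$\|W\|^2-d(W,\mathcal K)^2\overset{d}{=}\Xi.\tag{A.4}$$
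Condition (C1) is equivalent to $W$ lying in the first chaos, in which case $W\sim N_q(0,\Gamma_\infty)$. Condition (C2) is equivalent to $\mathcal K$ containing the range of $\Gamma_\infty$ almost surely. Together they imply (A.4).

Conversely, assume (A.4). Taking expectations gives $E\,d(W,\mathcal K)^2=0$. Thus $W\in\mathcal K$ almost surely and $\|W\|^2\overset{d}{=}\Xi$. Since $\Xi\le\|Z\|^2$, each coordinate satisfies $E\exp(W_j^2/4)<\infty$.

The conditional expectation of $W_j$ given finitely many of the $\zeta$'s is a polynomial $Q$ in them, and $E\exp(Q^2/4)<\infty$ by Jensen's inequality. If $Q$ had degree at least two, then $|Q(x)|\ge c\|x\|^2$ for some $c>0$ and all large $x$ in an open cone, making this expectation infinite. So $Q$ is linear. Enlarging the finite set and passing to the $L^2$ limit shows that $W$ lies in the first chaos. This proves (C1).

By independence and Fubini's theorem, almost every realization of $\mathcal K$ has full $N_q(0,\Gamma_\infty)$ measure. Being closed, it contains the range of $\Gamma_\infty$. This proves (C2).

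Next, $K$ contains the ball of radius $1/M$ about the origin, and $\|\Gamma^{1/2}z\|\le\tau\|z\|$. Hence $\tau M\xrightarrow{p}0$ implies (C2).

Suppose that (C2) holds and $c_1/c_q$ is bounded. Then $\Gamma_\infty$ is nonsingular and $\mathcal K=\mathbb R^q$. Fix $L>\sqrt q$. With high probability, each of the $2q$ points on the coordinate axes with norm $L$ is within distance one of $K/\tau$. Choose $s$ with $\|\psi_s\|=M$. One of these points $z$ satisfies $z^T\psi_s\le-LM/\sqrt q$. For $\lambda\in K/\tau$ with $\|\lambda-z\|\le1$,
$$-1\le\tau\lambda^T\psi_s\le\tau M(1-L/\sqrt q).$$
Thus $\tau M\le(L/\sqrt q-1)^{-1}$ with high probability. As $L$ is arbitrary, $\tau M\xrightarrow{p}0$.

Finally, $l(\theta)/(N\tau^2)\le(1+o_p(1))\|U/\tau\|^2$. Under (C1) the right side converges in distribution to $\Xi$ along each convergent subsequence, and Pólya's theorem gives (5). ∎

*Proof of Theorem 3.*

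By Lemma 1(ii), (C1) holds and all the $c_j$ have exact order $1/n$. By Theorem 2, (2) is therefore equivalent to $M=o_p(n^{1/2})$. Condition (6) is unaffected by replacing $h$ with $\psi$, and we use that version.

Assume (6). The function $f_I$ is evaluated at $O(n^{|I|})$ distinct sub-tuples of the data. For every $\varepsilon>0$,
$$P(M>\varepsilon n^{1/2})\le\sum_IO(n^{|I|})\,P\{f_I(\xi_I)>2^{-m}\varepsilon n^{1/2}\}\to0.$$

Conversely, assume $M=o_p(n^{1/2})$. Along $n=m2^j$, $j\ge j_0$, choose positive $t_j\to\infty$ with $t_j^2=o(2^j)$ and $P(M>t_j)\to0$. Group $g$ contains $m_g$ disjoint blocks of $2^j$ observations, so
$$p_{2^j}(\{\|\psi\|>t_j\})\le P(M>t_j)\to0.$$
Lemma 4 covers $\{\|\psi\|>t_j\}$ by sets $B_{j,I}$ with $P(\xi_I\in B_{j,I})=o(2^{-j|I|})$. Define
$$f_I(x_I)=\max\Big[t_{j_0},\ \sup_{j\ge j_0}t_{j+1}1\{x_I\in B_{j,I}\}\Big].$$
If $\|\psi(x)\|>t_{j_0}$, take the largest $j$ with $\|\psi(x)\|>t_j$. Then $x_I\in B_{j,I}$ for some $I$, and $\|\psi(x)\|\le t_{j+1}\le f_I(x_I)$. This gives the bound in (6).

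For $t>t_{j_0}$, let $j(t)$ be the least $j\ge j_0$ with $t_{j+1}>t$. As $t\to\infty$, we have $j(t)\to\infty$, $t^2=o(2^{j(t)})$, and
$$P\{f_I(\xi_I)>t\}\le\sum_{j\ge j(t)}P(\xi_I\in B_{j,I})=o(2^{-j(t)|I|}).$$
This gives the tail condition in (6).

If $E\|h\|^{2m}<\infty$, take $f_{\{1,\dots,m\}}=\|h\|$ and all other $f_I=0$. For $m\ge2$ and $\beta<2m$, Corollary 3(iii) with $\max(2,\beta)<\alpha<2m$ gives a kernel with $E|h|^\beta<\infty$ for which (2) fails. ∎

*Proof of Theorem 4.*

(a) Use $\psi_s'$ from the proof of Theorem 1, and write $v_s=Nw_s$. Define
$$r_C(x)=\sup_{0<v\le C}\{x(1-v)-(v-1-\log v)\}\ge0.$$
This equals $x-\log(1+x)$ for $x\ge1/C-1$, and is at most $(C-1)|x|\le Cx^2$ otherwise. So Lemma 2 applies to $r_C$ with $J=\mathbb R$. Feasible weights satisfy $\sum_s(v_s-1)=0$ and $\sum_sv_s\psi_s'=0$. With $x_s=u^T\psi_s'$, it follows that
$$-\frac2N\sum_s\log v_s\ge\frac2N\sum_s\{x_s(1-v_s)-r_C(x_s)\}=2\|u\|^2-R(u)=(1+o_p(1))\|u\|^2.$$

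For the upper bound, put $\phi=\psi1\{\|\psi\|\le L\}$ and $B_L=E\phi\phi^T$, with $L$ so large that $B_L$ is invertible. Let $\bar\phi=N^{-1}\sum_s\phi_s$. By Lemma 1(i),
$$\hat B=N^{-1}\sum_s\psi_s'(\phi_s-\bar\phi)^T\xrightarrow{p}B_L.$$
Set $b=\hat B^{-1}u$ and $v_s=1-b^T(\phi_s-\bar\phi)$. Then $\sum_sv_s=N$, $\sum_sv_s\psi_s'=0$, and $\max_s|v_s-1|\le2L\|b\|\xrightarrow{p}0$. These weights are thus feasible with high probability, and
$$-\frac2N\sum_s\log v_s=\frac{1+o_p(1)}N\sum_s(v_s-1)^2\le\frac{1+o_p(1)}N\sum_s(b^T\phi_s)^2=(1+o_p(1))\,u^TB_L^{-1}u.$$
Since $B_L\to I$ as $L\to\infty$, the expansion follows. The equivalence with (C1) is then the proof of Theorem 2 with $\mathcal K=\mathbb R^q$.

(b) The function $l_C$ is convex and nonnegative, and it vanishes at $\hat\theta$. It is therefore nondecreasing along rays from $\hat\theta$. Fix $L>0$. With high probability, the segment from $\hat\theta$ to $t_n$ contains a point $t_n'$ with $\|H^{-1/2}(\hat\theta-t_n')\|=L\tau$. By (a), $l_C(t_n')/(N\tau^2)\xrightarrow{p}L^2$. Since $L$ is arbitrary, the claim follows.

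(c) By Theorem 1, $\lambda^*=O_p(\tau)$ at $t_n=\theta$. If $\tau M\xrightarrow{p}0$, the optimal weights in (1) satisfy $\max_s|Nw_s-1|\xrightarrow{p}0$, so they obey the cap with high probability. ∎
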